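\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fin}{\hfill$\nabla$}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}} }

\begin{document}
\title{Galerkin Dimension and Spillover in the Final-state,\\ Open-loop Control of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic final-state control problem is considered for second-order parabolic PDEs in $d$ space variables, with bounded coefficients, Dirichlet boundary conditions and $m$ time-dependent source controls. Galerkin approximations of the optimal control converge for a fixed control penalty $\rho$, but accurate positioning requires $\rho\to0$. The question treated here is how large the Galerkin model must then be. It is answered for actuators that satisfy a two-sided spectral condition. This condition is verified for indicator functions of patches, each having a smooth piece of boundary of its own near which the diffusion matrix is smooth. For such patches, the least dimension of a Galerkin space that reproduces the optimal final states, uniformly over $L_2$ targets, is asymptotic to $m\log^2(1/\rho)/(3\pi^2)$. This holds for every $d$, with or without drift, and explicit spaces attain it. Spaces of eigenfunctions behave very differently. With $\rho^{-q}$ modes and $0<q<d/3$, the computed control produces in the PDE a worst-case error of at least $\rho^{-(1-3q/d)/2+o(1)}$. The exponent and the threshold are exact when there is no drift and the potential is nonnegative. Moreover, whatever penalty and peak-value bound are chosen, $K$ eigenfunctions cannot give a worst-case accuracy over a Sobolev ball better than a negative power of $\log K$.
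\end{abstract}

\section{Introduction}

Corr\^ea, L\'opez-Flores and Madureira [5] studied the steering of a parabolic equation towards a prescribed final state by finitely many fixed actuators. Their cost adds the squared final-state error to $\rho$ times the control energy. They proved that the controls computed from Galerkin models of dimension $K$ converge to the optimal one as $K\to\infty$, for fixed $\rho$. They also observed that a small final-state error calls for a small $\rho$, and they discussed the two limits separately.

It is the joint limit that decides whether a computed control can be trusted. As $\rho$ decreases, the control grows and excites the modes left out of the model. This effect is known as \emph{spillover} [2]. Sufficient relations between mesh size and penalty are available for null-control problems [4], [9]. The aim here is to find relations that are also necessary, and to identify the smallest models that work.

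The question is tied to the singular values of the control-to-final-state operator, whose squares are the eigenvalues of the controllability Gramian. Upper bounds for them are well developed: see [11] for matrices, [10] for analytic semigroups and [8] for bounds of the form $e^{-c\sqrt K}$. Rational Krylov spaces turn such bounds into Galerkin methods [3], [6]. Much less is known from below. Widom [14] obtained exact root-exponential asymptotics for Hankel matrices generated by positive densities. His setting does not cover an unknown discrete spectrum, several inputs or a drift, and non-normality can in fact accelerate the decay [1]. The recent Gramian asymptotics in [12], [13] concern short horizons in a fixed finite dimension.

Three results are obtained here. They hold under conditions (A1) and (A2) of Section~2, and they are now described for the patch actuators of Proposition~\ref{p:patch}.

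First, the $K$th singular value is $\exp\{-(\frac{\pi}{2}+o(1))\sqrt{3K/m}\}$, and explicit Galerkin spaces attain this rate. Consequently, the least Galerkin dimension that reproduces the optimal final states for all $L_2$ targets is asymptotic to $m\log^2(1/\rho)/(3\pi^2)$. The constant does not depend on the space dimension, the domain, the coefficients or the horizon (Theorems~\ref{t:sv} and~\ref{t:dim}).

Second, the eigenfunction models used in the examples of [5] need a dimension that is a power of $1/\rho$. Below that power, the worst-case error produced in the PDE tends to infinity, although the error predicted by the model stays bounded. The rate of divergence is determined exactly for targets of Sobolev order between $0$ and $1$, when there is no drift and the potential is nonnegative (Theorem~\ref{t:spill}).

Third, neither the penalty nor a peak-value constraint can repair this. The worst-case accuracy of a $K$-mode eigenfunction model over a Sobolev ball is at best a negative power of $\log K$ (Theorem~\ref{t:nogo}). In explicit examples, the spaces of the first result give a negative power of $K$.

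The upper bound in the first result combines known devices, namely rational Krylov projection and the node distribution used by Ganelius [7] in rational approximation. The lower bounds, which appear to be new, all rest on one inequality. It recovers the Laplace transform of a control from the final state, up to an exponentially small remainder. It needs neither self-adjointness nor any information on individual eigenvalues.

The paper is organized as follows. Section~2 sets up the problems and the conditions on the actuators. Section~3 constructs the small Galerkin spaces, and Section~4 shows that they are optimal. Spillover is treated in Section~5, and the heat equation on a box in Section~6. All proofs are collected in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge1$ -- bounded, open spatial domain; $t_F>0$ -- final instant.
\item $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ -- norm and inner product of $L_2(\Omega)$ or $L_2(0,t_F)^m$; $\|\cdot\|$ also denotes operator norms.
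\item $\hat u(z)=\int_0^{t_F}e^{-zt}u(t_F-t)\,dt$ -- Laplace transform of the time-reversed control $u$.
\item $f(A)\cdot\beta=\sum_{i=1}^m f_i(A)\beta_i$, for a $\C^m$-valued function $f$ and an operator $A$.
\item $C$, $c$ -- positive constants that depend only on the fixed data and may change from line to line.
\end{itemize}

\section{Background and Problem Formulation}

Consider the equation
\begin{equation}\label{e:pde}
\partial_t\theta+L\theta=\sum_{i=1}^m\beta_iu_i(t)\ \text{ in }\Omega\times(0,t_F),\qquad \theta=0\ \text{ on }\partial\Omega,\qquad \theta(0)=0,
\end{equation}
where $L\theta=-\operatorname{div}(a\nabla\theta)+b\cdot\nabla\theta+a_0\theta$ and $\beta_i\in L_2(\Omega)$. The coefficients are real and bounded, and $a$ is symmetric and uniformly elliptic. The form associated with $L$ on $H_0^1(\Omega)$ is denoted by $\mathbf B$. As in [5], initial states and disturbances can be absorbed into the target $y\in L_2(\Omega)$.

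The final state is $\T u=\theta(t_F)=\hat u(L)\cdot\beta$. The singular values of $\T$ are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. For $\rho>0$ and $\mu\in(0,\infty]$, the control $u_o=u_o[y]$ is the solution of
\begin{equation}\label{e:prob}
\text{\underline{\emph{Prob.\ I:}}}\quad \min\ \|\T u-y\|^2+\rho\|u\|^2\quad\text{subject to } |u_i(t)|\le\mu\ \text{ a.e.},\ i=1,\dots,m.
\end{equation}
The unconstrained problem corresponds to $\mu=\infty$.

Let $X\subset H_0^1(\Omega)$ be finite-dimensional, with $L_2$-orthogonal projection $P_X$. Define $L_X$ on $X$ by $\langle L_Xv,v'\rangle=\mathbf B[v,v']$, and put $\T^Xu=\hat u(L_X)\cdot P_X\beta$. The \emph{Galerkin control} $u_X=u_X[y]$ solves \eqref{e:prob} with $\T^X$ in place of $\T$. The model predicts the final state $\T^Xu_X$, whereas the PDE reaches $\T u_X$.

Let $L_0=-\operatorname{div}(a\nabla)+\max(a_0,0)$, with Dirichlet conditions. It has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, real orthonormal eigenfunctions $\phi_k$ and spectral projections $E(\cdot)$. Comparison with cubes gives $ck^{2/d}\le\lambda_k\le Ck^{2/d}$. Put $\|y\|_r=\|L_0^{r/2}y\|$, so that $\|\cdot\|_1$ is a norm on $H_0^1(\Omega)$. For $X=X_K=\operatorname{span}\{\phi_1,\dots,\phi_K\}$, the symbols above are written $P_K$, $L_K$, $\T^K$ and $u_K$. The value $K=\infty$, with $\lambda_\infty=\infty$, refers to the PDE itself.

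The actuators are described by a number $s\in[0,1)$, through the following conditions. Throughout, $\alpha=(1+s)/2$.
\begin{itemize}
\item[\textbf{(A1)}] $\sum_i\|E([\lambda,\infty))\beta_i\|^2\le C\lambda^{-s}$ for all $\lambda>0$.
\item[\textbf{(A2)}] There is $\kappa>0$ such that, for all large $\lambda$, all $\vartheta\in[\lambda^{-\kappa},1]$ and all unit vectors $v\in\R^m$,
\[
\big\|E([\lambda,\lambda+\vartheta\lambda))\,(v\cdot\beta)\big\|^2\ge c\,\vartheta^2\lambda^{-s}.
\]
\end{itemize}
Condition (A1) always holds with $s=0$. Condition (A2) says that no combination of the actuators is smoother than (A1) indicates, or misses a wide band of frequencies. Neither condition requires simple eigenvalues or controllability. Both hold for the usual actuators.

\begin{proposition}\label{p:patch}
Let $\beta_i$ be the indicator function of a Lipschitz open set $\omega_i$ with $\overline{\omega_i}\subset\Omega$. Suppose that each $\partial\omega_i$ has a point, lying on no other $\partial\omega_j$, near which $\partial\omega_i$ and $a$ are smooth. Then (A1) and (A2) hold with $s=1/2$.\fin
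\end{proposition}

The errors in the control and in the final state are bounded by the error in the operator, as follows.

\begin{proposition}\label{p:stab}
For all $X$, $\rho$, $\mu$ and $y$,
\[
\rho\|u_X-u_o\|^2+\|\T u_X-\T u_o\|^2\le\rho^{-1}\|\T-\T^X\|^2\,\|y\|^2 .\tag*{$\nabla$}
\]
\end{proposition}

\section{Approximate Solutions from Actuator-adapted Spaces}

In view of Proposition~\ref{p:stab}, spaces are sought for which $\|\T-\T^X\|$ is small compared with $\sqrt\rho$. For large $n$, let
\begin{equation}\label{e:Y}
p_j=\frac1n\exp\Big[\frac{\pi(\sqrt n-\sqrt j\,)}{\sqrt\alpha}\Big],\qquad
Y_n=\operatorname{span}\big\{(L+n^{1/3}+p_j)^{-1}\beta_i:\ i\le m,\ j\le n\big\}.
\end{equation}
The dimension of $Y_n$ is at most $mn$.

\begin{proposition}\label{p:upper}
Under (A1), $\ \|\T-\T^{Y_n}\|\le\exp\big(-\pi\sqrt{\alpha n}+Cn^{3/8}\big)$ for all large $n$.\fin
\end{proposition}

With $s=0$, this applies to every equation \eqref{e:pde}. It gives root-exponential convergence of the controls, with or without peak-value constraints. The steps needed to obtain such a control are the following.
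\begin{itemize}
\item[\textbf{(1)}] Choose $n$ so that the bound in Proposition~\ref{p:upper} is small compared with $\sqrt\rho$.
\item[\textbf{(2)}] Solve the $mn$ elliptic problems in \eqref{e:Y} and orthonormalize the solutions.
\item[\textbf{(3)}] Solve the finite-dimensional control problem on $Y_n$ as in [5].
\end{itemize}

\begin{remark}
The elliptic problems in step (2) are taken to be solved exactly. What is counted in this paper is the dimension of the dynamical model, not the work spent on building it.\fin
\end{remark}

\section{Singular Values and the Least Galerkin Dimension}

To show that the spaces $Y_n$ cannot be improved, information on a control must be extracted from the final state that it produces. The next proposition does this for the PDE and for its eigenfunction models at the same time.

\begin{proposition}\label{p:samp}
Assume (A1) and (A2). There is a constant $C_0$ with the following property. If $M\ge C_0$, $M^{C_0}\le\lambda\le e^M$ and $\lambda_K\ge(1+2M^{-1/2})\lambda$, where $K\le\infty$, then every control $u$ satisfies
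\begin{equation}\label{e:samp}
|\hat u(\lambda)|\le CM^6\lambda^{s/2}\,\|\T^Ku\|+e^{-M}\|u\|.
\end{equation}
\fin
\end{proposition}

Inequality \eqref{e:samp} is applied to controls whose transforms interpolate prescribed values at a large set of points. This leads to the exact decay rate.

\begin{theorem}\label{t:sv}
Under (A1) and (A2), as $K\to\infty$,
\[
\log\sigma_K=-\pi\sqrt{\frac{(1+s)K}{2m}}+O(K^{3/8}).
\]
The same formula holds for the infimum of $\log\|\T-\T^X\|$ over all spaces $X$ of dimension at most $K$.\fin
\end{theorem}

Now let $\mu=\infty$ and fix $\delta\in(0,1)$. Denote by $K_\delta(\rho)$ the least dimension of a space $X$ such that
\begin{equation}\label{e:acc}
\|\T u_X[y]-\T u_o[y]\|\le\delta\|y\|\qquad\text{for all }y\in L_2(\Omega).
\end{equation}

\begin{theorem}\label{t:dim}
Under (A1) and (A2), as $\rho\to0$,
\[
K_\delta(\rho)=\big(1+o(1)\big)\,\frac{m}{2\pi^2(1+s)}\,\log^2\frac1\rho .
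\]
This dimension is attained asymptotically by the spaces $Y_n$.\fin
\end{theorem}

\section{Spillover in Eigenfunction Models}

In this section, the Galerkin controls $u_K$ obtained from $X_K$ are applied to the PDE. Their quality is measured by
\[
\mathcal E_r(K,\rho,\mu)=\sup_{\|y\|_r\le1}\|\T u_K[y]-y\|.
\]
The error predicted by the model never exceeds $\|y\|$, since the zero control is admissible. The actual error can be far larger.

\begin{theorem}\label{t:spill}
Assume (A1) and (A2), and let $r\ge0$ and $\mu=\infty$.

\noindent\textbf{\emph{(a)}} There is a constant $C_1$ such that, as $\rho\to0$, uniformly in the range $(\log\frac1\rho)^{C_1}\le\lambda_K\le\rho^{-1/(1+s)}$,
\[
\mathcal E_r(K,\rho,\infty)\ge\rho^{-1/2+o(1)}\,\lambda_K^{-(1+s+r)/2}-C.
\]
\textbf{\emph{(b)}} If $L=L_0$ (that is, $b=0$ and $a_0\ge0$) and $r\le1$, then for all $K$, all $\rho\le1/2$ and all $y$ with $\|y\|_r\le1$,
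\[
\|\T u_K[y]-\T u_o[y]\|\le C\log(1/\rho)\,\rho^{-1/2}\lambda_K^{-(1+s+r)/2}+\lambda_K^{-r/2}.\tag*{$\nabla$}
\]
\end{theorem}

The two parts identify a threshold for the number of modes.

\begin{corollary}\label{c:thr}
Assume (A1) and (A2). Let $\mu=\infty$, $K=\lceil\rho^{-q}\rceil$ and $q_r=d/(2(1+s+r))$. If $0<q<q_r$, then
\[
\mathcal E_r(K,\rho,\infty)\ge\rho^{-\frac12(1-q/q_r)+o(1)}\qquad(\rho\to0).
\]
If $L=L_0$ and $r\le1$, equality holds. In that case, for $q>q_r$, $\ \sup_{\|y\|_r\le1}\|\T u_K[y]-\T u_o[y]\|\to0$.\fin
\end{corollary}

\begin{remark}
The divergence is not confined to targets that vary with $\rho$. Let $0<q<q_r$ and fix any sequence $\rho\to0$. By the uniform boundedness principle, the targets whose actual error stays bounded form a meagre subset of $\operatorname{dom}(L_0^{r/2})$.\fin
\end{remark}

It might be hoped that a larger penalty or a peak-value constraint would remove the difficulty. Either measure does limit the spillover, but it also limits the accuracy.

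\begin{theorem}\label{t:nogo}
Assume (A1) and (A2), and let $r>0$. For all large $K$,
\[
\inf_{\rho>0,\ \mu\in(0,\infty]}\mathcal E_r(K,\rho,\mu)\ge c\,(\log K)^{-2r/d}.\tag*{$\nabla$}
\]
\end{theorem}

\section{Examples for the Heat Equation}

Let $L=-\Delta$ on $\Omega=\prod_{i=1}^d(0,l_i)$ and $m=1$. Let $\beta$ be the indicator function of $\prod_i(x_i^-,x_i^+)$, where $0<x_i^-<x_i^+<l_i$. This includes the two-dimensional example of [5]. By Proposition~\ref{p:patch}, $s=1/2$. The eigenvalues of the Gramian are therefore $\sigma_K^2=\exp\{-(\pi+o(1))\sqrt{3K}\}$.

The least Galerkin dimension is asymptotic to $\log^2(1/\rho)/(3\pi^2)$. For the sine basis, the threshold is $\rho^{-d/3}$ modes for $L_2$ targets and $\rho^{-d/5}$ modes for $H_0^1$ targets. Table~\ref{tab} evaluates these leading-order expressions. It omits all lower-order terms and is not the result of a simulation.

\begin{table}[ht]
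\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\rho$ & $\log^2(1/\rho)/(3\pi^2)$ & $\rho^{-d/3}$, $d=2$ & $\rho^{-d/3}$, $d=3$\\
\hline\hline
$10^{-6}$ & $6.4$ & $10^{4}$ & $10^{6}$\\
$10^{-12}$ & $25.8$ & $10^{8}$ & $10^{12}$\\
\hline
\end{tabular}
\caption{Leading-order dimensions for the spaces $Y_n$ and for the sine basis.}\label{tab}
\end{table}

The gap persists when it is expressed in terms of the final-state error. To make all targets approximately reachable, some arithmetic conditions are imposed.

\begin{proposition}\label{p:box}
Suppose that the numbers $l_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$, and that all the numbers $(x_i^+\pm x_i^-)/l_i$ are algebraic and irrational. Let $r>0$ and $\mu=\infty$. There is $\nu>0$ such that, for all large $n$ and a suitable $\rho=\rho(n)$,
\[
\sup_{\|y\|_r\le1}\|\T u_{Y_n}[y]-y\|\le n^{-\nu}.\tag*{$\nabla$}
\]
\end{proposition}

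For these systems, the error thus decays like a power of the dimension on the spaces $Y_n$. By Theorem~\ref{t:nogo}, it decays at best like a power of the logarithm of the dimension on the sine basis.

\section{Concluding remarks}

Under (A1) and (A2), the size of the Galerkin model needed for final-state control with a small penalty was determined. For the best spaces, it is an explicit multiple of $\log^2(1/\rho)$. For eigenfunction spaces it is at least a power of $1/\rho$, and smaller powers lead to unbounded worst-case errors in the PDE.

Some questions remain open. The exact spillover exponent was obtained only for $L=L_0$ and $r\le1$; in the other cases only the lower bound is proved. The results concern classes of targets, and they do not determine the spillover for a given target. Finite element spaces were not considered.

\section*{References}
\begin{list}{}{\leftmargin=2.2em\labelwidth=1.8em\itemsep=1pt}
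\item[{[1]}] Baker, J.; Embree, M.; Sabino, J., \emph{Fast singular value decay for Lyapunov solutions with nonnormal coefficients}, SIAM J. Matrix Anal. Appl., vol. \textbf{36}, 2015.
\item[{[2]}] Balas, M.J., \emph{Active control of flexible systems}, J. Optim. Theory Appl., vol. \textbf{25}, 1978.
\item[{[3]}] Beckermann, B., \emph{An error analysis for rational Galerkin projection applied to the Sylvester equation}, SIAM J. Numer. Anal., vol. \textbf{49}, 2011.
\item[{[4]}] Boyer, F., \emph{On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems}, ESAIM Proc., vol. \textbf{41}, 2013.
\item[{[5]}] Corr\^ea, G.O.; L\'opez-Flores, M.M.; Madureira, A.L., \emph{Final-state, open-loop control of parabolic PDEs with Dirichlet boundary conditions}, arXiv:2209.00683.
\item[{[6]}] Druskin, V.; Knizhnerman, L.; Zaslavsky, M., \emph{Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts}, SIAM J. Sci. Comput., vol. \textbf{31}, 2009.
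\item[{[7]}] Ganelius, T., \emph{Rational approximation to $x^\alpha$ on $[0,1]$}, Anal. Math., vol. \textbf{5}, 1979.
\item[{[8]}] Grubi\v si\'c, L.; Kressner, D., \emph{On the eigenvalue decay of solutions to operator Lyapunov equations}, Systems Control Lett., vol. \textbf{73}, 2014.
\item[{[9]}] Labb\'e, S.; Tr\'elat, E., \emph{Uniform controllability of semidiscrete approximations of parabolic control systems}, Systems Control Lett., vol. \textbf{55}, 2006.
\item[{[10]}] Opmeer, M.R., \emph{Decay of Hankel singular values of analytic control systems}, Systems Control Lett., vol. \textbf{59}, 2010.
\item[{[11]}] Penzl, T., \emph{Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case}, Systems Control Lett., vol. \textbf{40}, 2000.
\item[{[12]}] Tr\'elat, E.; Zuazua, E., \emph{Two-term small-time spectral expansions for controllability Gramians}, arXiv:2609.37077.
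\item[{[13]}] Tr\'elat, E.; Zuazua, E., \emph{Optimal actuator design across ranks and control horizons}, arXiv:2609.37081.
\item[{[14]}] Widom, H., \emph{Hankel matrices}, Trans. Amer. Math. Soc., vol. \textbf{121}, 1966.
\end{list}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

All spaces are complexified when convenient. This changes neither operator norms nor singular values, and (A2) extends to $v\in\C^m$.

The operator $Q=L-L_0$ satisfies $\|Qv\|\le C\|v\|_1$. Hence there is $\omega_0\ge1$ such that, for every $K\le\infty$, the numerical ranges of $L_K$ and of $L_0|_{X_K}$ lie in
\begin{equation}\label{a:nr}
\mathcal N_K=\big\{z:\ 1-\omega_0\le\re z\le\lambda_K+C\lambda_K^{1/2},\ \ |\im z|\le C(\re z+\omega_0)^{1/2}\big\}.
\end{equation}
Outside this set, their resolvents are bounded by the reciprocal of the distance to it.

\medskip\noindent\textbf{Lemma A.1.} \emph{Assume (A1). Let $N\ge1$, $\operatorname{dist}(z,[0,\lambda_K])\ge|z|/N$ and $|z|\ge C_*N^2$, with $C_*$ a large constant. Put $R=(z-L_K)^{-1}P_K$ and $R_0=(z-L_0|_{X_K})^{-1}P_K$. Then}
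\[
\|R\|\le2N/|z|,\qquad \|R\beta_i\|_1\le CN|z|^{-\alpha},\qquad \|(R-R_0)\beta_i\|\le CN^2|z|^{-1-\alpha}.
\]

\pf{Lemma A.1} For $\lambda\in[0,\lambda_K]$, $|z-\lambda|\ge(|z|+\lambda)/(3N)$. Thus $\|R_0v\|_1\le CN|z|^{-1/2}\|v\|$, and so $\|QR_0\|\le1/2$. The formula $R=R_0(I-QR_0)^{-1}$ now gives the first bound, as well as $\|Rv\|_1\le C\|v\|$. A dyadic summation using (A1) and $s<1$ gives
\[
\|R_0\beta_i\|_1^2\le9N^2\sum_k\frac{\lambda_k\langle\beta_i,\phi_k\rangle^2}{(|z|+\lambda_k)^2}\le CN^2|z|^{-1-s}.
\]
The other two bounds follow from $R-R_0=RQR_0$.\done

\pf{Proposition \ref{p:patch}} Mollifying $\beta_i$ at a small scale $h$ gives $f_h\in H_0^1(\Omega)$ with $\|\beta_i-f_h\|^2\le Ch$ and $\|f_h\|_1^2\le C/h$. Hence $\|E([\lambda,\infty))\beta_i\|^2\le C(h+1/(h\lambda))$. The choice $h=\lambda^{-1/2}$ proves (A1).

For (A2), let $f=v\cdot\beta$ and choose $i$ with $|v_i|\ge m^{-1/2}$. Near the distinguished point of $\partial\omega_i$, the function $f$ is a constant plus $v_i\mathbf 1_{\{\psi>0\}}$, where $\psi$ is smooth and $\nabla\psi\ne0$. After dividing $\psi$ by $(a\nabla\psi\cdot\nabla\psi)^{1/2}$, one has $a\nabla\psi\cdot\nabla\psi=1+O(|\psi|)$.

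Fix a smooth cut-off $\chi\ge0$, supported in this neighbourhood and positive at the distinguished point. Fix also $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$. For $k=\sqrt\lambda$ and $1\le N\le\sqrt k$, put
\[
g=\chi\,\eta(k\psi/N)\sin(k\psi).
\]
The support of $g$ has volume $O(N/k)$, and pointwise $(L_0-\lambda)g=O(k^2/N+kN)=O(\lambda/N)$. Therefore
\[
\|g\|\le C(N/k)^{1/2},\qquad \|(L_0-\lambda)g\|\le C\lambda(Nk)^{-1/2}.
\]
By the divergence theorem, $\langle f,L_0g\rangle=v_ik\int_{\{\psi=0\}}\chi|\nabla\psi|^{-1}dS+O(1)$. This has modulus at least $ck$.

Let $I=(\lambda-\vartheta\lambda,\lambda+\vartheta\lambda)$ with $\vartheta\le1/2$. For $x>0$ outside $I$, $|x/(x-\lambda)|\le C\vartheta^{-1}\min(x/\lambda,1)$. So (A1) gives
\[
|\langle E(I^c)f,L_0g\rangle|\le\|L_0(L_0-\lambda)^{-1}E(I^c)f\|\,\|(L_0-\lambda)g\|\le\frac{Ck}{\vartheta\sqrt N}.
\]
Take $N$ to be a large multiple of $\vartheta^{-2}$, which is allowed if $\vartheta\ge C\lambda^{-1/8}$. Then
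\[
ck/2\le|\langle E(I)f,L_0g\rangle|\le2\lambda\|E(I)f\|\,\|g\|,
\]
that is, $\|E(I)f\|^2\ge c\vartheta^2\lambda^{-1/2}$. Applied at the midpoint of the interval in (A2), this proves (A2) with $\kappa=1/9$.\done

\pf{Proposition \ref{p:stab}} Let $e=u_X-u_o$ and $D=\T-\T^X$. Adding the variational inequalities of the two problems gives
\begin{equation}\label{a:vi}
\rho\|e\|^2+\|\T e\|^2\le\langle Du_X,\T e\rangle+\langle\T^Xu_X-y,De\rangle .
\end{equation}
Comparison with the zero control gives $\rho\|u_X\|^2+\|\T^Xu_X-y\|^2\le\|y\|^2$. By the Cauchy--Schwarz inequality, the right side of \eqref{a:vi} is therefore at most $\rho^{-1/2}\|D\|\,\|y\|\,(\rho\|e\|^2+\|\T e\|^2)^{1/2}$.\done

\pf{Proposition \ref{p:upper}} Put $\ell=\pi\sqrt{\alpha n}$, $\omega=n^{1/3}$, $\varphi=n^{-1/8}$, $H=L+\omega$ and
\[
Z(\zeta)=\prod_{j=1}^n\frac{\zeta-p_j}{\zeta+p_j}.
\]
Since $\omega\varphi^2\to\infty$, \eqref{a:nr} shows that the numerical range of $H$ lies in $\{|\arg\zeta|\le\varphi/2,\ \re\zeta\ge2\}$ for large $n$. Let $\Gamma$ be the boundary of $\{|\arg\zeta|<\varphi,\ |\zeta|>1\}$.

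\emph{Step 1: the size of $Z$.} Put $t_j=\log(np_j)=(\ell-\pi\sqrt{\alpha j})/\alpha$. For $\zeta\in\Gamma$ and $x=\log|\zeta|$,
\[
-\log|Z(\zeta)|\ge\sum_jk(x+\log n-t_j),\qquad k(t)=\frac12\log\frac{\cosh t+\cos\varphi}{\cosh t-\cos\varphi}.
\]
The function $k$ is positive and even. It has total variation $O(\log n)$, and it is $O(e^{-|t|})$ for $|t|\ge1$. Its expansion $k(t)=\sum_{j\text{ odd}}2j^{-1}e^{-j|t|}\cos j\varphi$ gives $\int k=\pi(\pi/2-\varphi)$.

The number of the $t_j$ in $[t,\infty)$ differs by less than $1$ from the integral over $[t,\infty)\cap[0,\infty)$ of the density $2\pi^{-2}(\ell-\alpha t')_+$. The sum may thus be replaced by an integral, with an error $O(\log n)$. Dropping the positive part only decreases this integral. Extending it to $t'<0$ changes it by $O(\ell/n)$. As $k$ is even,
\[
-\log|Z(\zeta)|\ge(1-2\varphi/\pi)(\ell-\alpha x)-C\log n .
\]
It follows that
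\begin{equation}\label{a:Z}
\int_\Gamma|Z(\zeta)|\,|\zeta|^{-1-\alpha}\,|d\zeta|\le\exp(-\ell+Cn^{3/8}).
\end{equation}

\emph{Step 2: the size of $Z(H)\beta_i$.} On $\Gamma$, $\|(\zeta-H)^{-1}\beta_i\|_1\le n^C|\zeta|^{-\alpha}$. For $|\zeta|\ge n$, this is Lemma A.1 with $K=\infty$, $z=\zeta-\omega$ and $N=4/\varphi$. For $|\zeta|\le n$, it follows from the location of the numerical range and the coercivity of $H$. Cauchy's formula and \eqref{a:Z} then show that $w_i=H^{-1}Z(H)\beta_i$ satisfies $\|w_i\|_1\le\exp(-\ell+Cn^{3/8})$.

\emph{Step 3: the Galerkin error.} For real $\tau$, let $[v]_\tau^2=\|v\|_1^2+(\omega+|\tau|)\|v\|^2$. The form of $H+\mathrm i\tau$ is bounded, and coercive in modulus, for this norm, uniformly in $n$ and $\tau$. The rational function
\[
\zeta\mapsto\frac{1-Z(\zeta)/Z(-\mathrm i\tau)}{\zeta+\mathrm i\tau}
\]
vanishes at infinity, and its only poles are simple poles at the $-p_j$. Hence $(H+\mathrm i\tau)^{-1}\beta_i$ differs from an element of $Y_n$ by $(H+\mathrm i\tau)^{-1}Hw_i/Z(-\mathrm i\tau)$. Since $|Z(-\mathrm i\tau)|=1$, this difference has $[\cdot]_\tau$-norm at most $C[w_i]_0$.

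Let $e_i(\tau)=(H+\mathrm i\tau)^{-1}\beta_i-(L_{Y_n}+\omega+\mathrm i\tau)^{-1}P_{Y_n}\beta_i$. By C\'ea's lemma and by coercivity,
\[
\|e_i(\tau)\|\le\min\{\varepsilon(1+|\tau|)^{-1/2},\ C/|\tau|\},\qquad\varepsilon=\exp(-\ell+Cn^{3/8}).
\]
Splitting at $|\tau|=\varepsilon^{-2}$ gives $\int\|e_i(\tau)\|^2d\tau\le C\ell\varepsilon^2$. Finally, by Plancherel's theorem,
\[
\|\T-\T^{Y_n}\|^2\le\sum_i\int_0^{t_F}\|e^{-tL}\beta_i-e^{-tL_{Y_n}}P_{Y_n}\beta_i\|^2dt\le Ce^{2\omega t_F}\ell\varepsilon^2.\tag*{$\blacksquare$}
\]

\pf{Proposition \ref{p:samp}} Let $\|u\|=1$, so that $|\hat u|\le C$ on $\{\re z\ge-\omega_0\}$. Put
\[
\gamma(z)=\exp\{-M^2(z/\lambda-1)^2\},\qquad g=\gamma\hat u,\qquad A=\max_{[\lambda/2,\,3\lambda/2]}|g|\ \ge|\hat u(\lambda)|.
\]
It may be assumed that $A>e^{-M}$. The maximum is then attained at a point $x_0$ with $|x_0-\lambda|\le\frac32\lambda M^{-1/2}$.

\emph{Step 1: $g$ near the real axis.} On the rectangle $|\re z-\lambda|\le\lambda/2$, $|\im z|\le\lambda M^{-1/2}$, one has $|g|\le Ce^M$. On its vertical sides, $|g|\le Ce^{M-M^2/4}\le A$. The maximum principle in each half of the rectangle gives $\log|g(z)|\le\log A+3M^{3/2}|\im z|/\lambda$. Thus
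\begin{equation}\label{a:thin}
|g(z)|\le2A\qquad\text{for }|\re z-\lambda|\le\lambda/2,\quad|\im z|\le2\lambda M^{-2}.
\end{equation}

\emph{Step 2: the self-adjoint part.} By \eqref{a:thin}, $|g'|\le CM^2A/\lambda$ on $[3\lambda/4,5\lambda/4]$. So $|g|\ge A/2$ on an interval $I=[x_0,x_0+c\lambda M^{-2})$, which is contained in $[0,\lambda_K)$.

Divide $I$ into equal half-open intervals of length $\vartheta\lambda$. Let $\tilde g$ be constant on each of them, and equal to $g$ at the left endpoints. Conditions (A2) and (A1) give, respectively,
\[
\|E(I)\tilde g(L_0)\cdot\beta\|^2\ge cM^{-2}\vartheta\lambda^{-s}A^2,\qquad
\|E(I)(g-\tilde g)(L_0)\cdot\beta\|^2\le CM^4\vartheta^2\lambda^{-s}A^2.
\]
Take $\vartheta$ comparable to a small multiple of $M^{-6}$. This is allowed in (A2) when $C_0$ is large. Then
\begin{equation}\label{a:sa}
\|g(L_0)\cdot P_K\beta\|\ge cM^{-4}\lambda^{-s/2}A.
\end{equation}

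\emph{Step 3: the perturbation.} Let $\Gamma$ be the boundary of $\{\re z>-\omega_0,\ |\im z|<M^{-2}\max(\lambda,\re z)\}$. It surrounds $\mathcal N_K$ at distance at least $1$. Where $|\re z-\lambda|\le\lambda/2$, both \eqref{a:thin} and Lemma A.1, with $N=2M^2$, apply, and $|\gamma|\le C$. On the rest of $\Gamma$, $|\gamma|+|g|\le C\exp\{-cM^2(1+|z|^2/\lambda^2)\}$. Cauchy's formula therefore gives $\|\gamma(L_K)\|\le CM^2$ and
\[
\|g(L_K)\cdot P_K\beta-g(L_0)\cdot P_K\beta\|\le CM^4\lambda^{-\alpha}A+C\lambda e^{-cM^2}.
\]
Recall that $\alpha=s/2+1/2$, that $M^{C_0}\le\lambda\le e^M$ and that $A>e^{-M}$. The right side is thus less than half of the bound in \eqref{a:sa}. Since $g(L_K)\cdot P_K\beta=\gamma(L_K)\T^Ku$, it follows that $A\le CM^6\lambda^{s/2}\|\T^Ku\|$.\done

\pf{Theorem \ref{t:sv}} If $\dim X\le K$, then $\sigma_{K+1}\le\|\T-\T^X\|$. In view of Proposition~\ref{p:upper}, only the lower bound for $\sigma_K$ remains to be proved.

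For large $\ell$, let
\[
\Xi(w)=\frac{(\ell-\alpha w)^2}{\pi\alpha},\qquad t_k=\frac{\ell-\pi\sqrt{\alpha k}}{\alpha},
\]
so that $\Xi(t_k)=\pi k$. Keep the indices $k=1,\dots,n$ for which $t_k\ge7\sqrt\ell$. Their number is $n=\ell^2/(\pi^2\alpha)-O(\ell^{3/2})$. Define
\[
f_k(z)=e^{-(w-t_k)^2}\,\frac{\sin\Xi(w)}{w-t_k},\qquad w=\log z,\quad|\arg z|\le3\pi/4.
\]
Then $f_k(e^{t_j})=0$ for $j\ne k$, and $|f_k(e^{t_k})|=2\sqrt{\alpha k}\ge1$. Since $\im\Xi(x+\mathrm i\vartheta)=-\frac2\pi\vartheta(\ell-\alpha x)$,
\[
|f_k(e^{x+\mathrm i\vartheta})|\le C\exp\big\{\max(1,2|\vartheta|/\pi)(\ell-\alpha t_k)-\tfrac12(x-t_k)^2\big\}.
\]
(For $|w-t_k|<1$, this uses the maximum principle.)

By the Paley--Wiener theorem, $f_k$ is the Laplace transform of a function $v_k\in L_2(0,\infty)$ with
\[
\|v_k\|\le Ce^{\ell-\alpha t_k+t_k/2}=Ce^{\ell-st_k/2}.
\]
Moving the inversion integral to the rays $\arg z=\pm3\pi/4$ gives
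\[
\int_{t_F}^\infty|v_k|\,dt\le Ce^{3\ell/2}\int_\R\exp\big\{-t_Fe^x/\sqrt2-\tfrac12(x-t_k)^2\big\}\,dx\le e^{-3\ell}.
\]
The last inequality is obtained by splitting the integral at $x=t_k/2$.

For $\xi_1,\dots,\xi_n\in\C^m$, define a control by $u(t_F-t)=\sum_ke^{st_k/2}v_k(t)\xi_k$ for $0<t<t_F$. Normalize so that $\max_k|\xi_k|=|\xi_j|=1$. As $e^{st_k/2}\le e^\ell$,
\[
\|u\|\le C\ell^2e^\ell,\qquad |\hat u(e^{t_j})|\ge e^{st_j/2}-ne^{-2\ell}.
\]
Proposition~\ref{p:samp}, with $K=\infty$, $M=\ell^2$ and $\lambda=e^{t_j}$, gives $\|\T u\|\ge c\ell^{-12}$. These controls therefore form a space of dimension $mn$, on which $\|\T u\|\ge c\ell^{-14}e^{-\ell}\|u\|$. Hence $\sigma_{mn}\ge c\ell^{-14}e^{-\ell}$. The choice $\ell=\pi\sqrt{\alpha K/m}+CK^{1/4}$ makes $mn\ge K$.\done

\pf{Theorem \ref{t:dim}} The map $y\mapsto\T u_o[y]$ is $\T\T^*(\rho+\T\T^*)^{-1}$, and its singular values are $\sigma_k^2/(\sigma_k^2+\rho)$. The map $y\mapsto\T u_X[y]$ is linear, with rank at most $K=\dim X$. So \eqref{e:acc} forces $\sigma_{K+1}^2\le\delta\rho/(1-\delta)$. By Theorem~\ref{t:sv}, $\pi\sqrt{\alpha K/m}\ge(\frac12-o(1))\log(1/\rho)$.

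Conversely, by Propositions~\ref{p:stab} and~\ref{p:upper}, \eqref{e:acc} holds for some $Y_n$ with $\pi\sqrt{\alpha n}=(\frac12+o(1))\log(1/\rho)$.\done

\pf{Theorem \ref{t:spill}} \textbf{(\emph{a})} Put
\[
\ell=\tfrac12\log\tfrac1\rho,\quad \Lambda=\lambda_K,\quad \Lambda_1=\Big(1-\frac3\ell\Big)\Lambda,\quad \xi=\frac2\pi(\ell-\alpha\log\Lambda),\quad \gamma=\frac{\ell}{\log\ell},\quad\omega_1=\omega_0+1.
\]
In the stated range, $0\le\xi\le\ell$ and $\Lambda\le e^{2\ell}$. A quantity is called \emph{negligible} if it is $O(e^{-N\ell})$ for every fixed $N$. All estimates below are uniform in the range, provided that $C_1$ is large.

\emph{Step 1: a trial control.} Define
\[
F(z)=z^{-1}e^{\gamma\tau^2/2}\cosh(\xi\tau),\qquad \cos\tau=\Lambda_1/z,\quad 0\le\re\tau\le\pi .
\]
The expression is even in $\tau$, so $F$ is holomorphic outside $[-\Lambda_1,0]$. Since $|\cos\tau|\le e^{|\im\tau|}$,
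\begin{equation}\label{a:F}
|F(z)|\le|z|^{-1}\exp\big\{\xi\re\tau+o(\ell)-\tfrac\gamma2\log_+^2(\Lambda_1/|z|)\big\}.
\end{equation}
Thus $F$ is bounded and vanishes at infinity. Cauchy's formula gives $F(z)=\int_0^{\Lambda_1}w(\lambda)(z+\lambda)^{-1}d\lambda$ with a real density $w$, proportional to the jump of $F$ at $-\lambda$. By \eqref{a:F}, $\int|w|\le e^{\pi\xi+o(\ell)}$, and the part of this integral over $\lambda\le\Lambda/\sqrt\ell$ is negligible.

Let $e_1$ be the first basis vector of $\R^m$, and define $u_*$ by
\[
u_*(t_F-t)=e_1\int_0^{\Lambda_1}w(\lambda)e^{-(\lambda+\omega_1)t}d\lambda .
\]
As $\int|w(\lambda)|e^{-\lambda t_F}d\lambda$ is negligible,
\begin{equation}\label{a:hat}
\hat u_*(z)=F(z+\omega_1)\,e_1+\text{negligible}\qquad(\re z\ge-\omega_0).
\end{equation}

\emph{Step 2: the response of the model is small.} Let $\mathcal R$ be the rectangle $-\omega_0\le\re z\le(1+1/\ell)\Lambda$, $|\im z|\le\Lambda/\ell$. Its boundary surrounds $\mathcal N_K$ at distance at least $1$.

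If $z\in\mathcal R$ and $|z|\le\Lambda/\sqrt\ell$, then $\hat u_*(z)$ is negligible, by \eqref{a:F} and \eqref{a:hat}. Elsewhere in $\mathcal R$, the number $\Lambda_1/(z+\omega_1)$ has argument $o(1)$ and modulus at least $1-o(1)$. Hence $\re\tau=o(1)$ and $|\hat u_*(z)|\le e^{o(\ell)}/\Lambda$ there.

By (A1), it follows that $\|\hat u_*(L_0)\cdot P_K\beta\|\le e^{o(\ell)}\Lambda^{-1-s/2}$. Now apply Cauchy's formula on $\partial\mathcal R$, using Lemma A.1 with $N=2\ell$ where $|z|>\Lambda/\sqrt\ell$. It shows that $\T^Ku_*$ differs from this vector by at most $e^{o(\ell)}\Lambda^{-1-\alpha}$. Thus
\begin{equation}\label{a:small}
\|\T^Ku_*\|\le e^{o(\ell)}\Lambda^{-1-s/2}.
\end{equation}

\emph{Step 3: the response of the PDE is large.} At $z=\ell\Lambda+\omega_1$, the number $\tau$ is real and at least $\pi/2-2/\ell$. So $|\hat u_*(\ell\Lambda)|\ge ce^{\pi\xi/2}/(\ell\Lambda)$. Moreover, $\|u_*\|\le e^{C\ell}$. Proposition~\ref{p:samp}, with $K=\infty$ and $M=\ell^2$, gives
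\begin{equation}\label{a:large}
\|\T u_*\|\ge e^{\pi\xi/2-o(\ell)}\Lambda^{-1-s/2}.
\end{equation}

\emph{Step 4: $u_*$ is almost a Galerkin control.} For every control $u$,
\[
\langle u,u_*\rangle=\int w(\lambda)\,e_1\cdot\hat u(\lambda+\omega_1)\,d\lambda .
\]
For $\Lambda/\sqrt\ell\le\lambda\le\Lambda_1$, Proposition~\ref{p:samp} applies at $\lambda+\omega_1$, with the given $K$ and with $M=\ell^2$. Hence
\[
|\langle u,u_*\rangle|\le e^{\pi\xi+o(\ell)}\Lambda^{s/2}\|\T^Ku\|+\text{negligible}\cdot\|u\|.
\]
By the Hahn--Banach theorem, there is a real $p\in X_K$ with $\|p\|\le e^{\pi\xi+o(\ell)}\Lambda^{s/2}$ such that $\|u_*-(\T^K)^*p\|$ is negligible.

Now $e^{\pi\xi}=\rho^{-1}\Lambda^{-1-s}$, so $\rho\|p\|\le e^{o(\ell)}\Lambda^{-1-s/2}$. The operators $\T^K$ are uniformly bounded, so \eqref{a:small} and \eqref{a:large} also hold for $u=(\T^K)^*p$. After multiplying $p$ by a suitable positive number,
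\begin{equation}\label{a:p}
\rho\|p\|+\|\T^Ku\|\le\Lambda^{-r/2},\qquad \|\T u\|\ge\rho^{-1/2+o(1)}\Lambda^{-\alpha-r/2}.
\end{equation}
For $0<\rho'\le\rho$, let $y=\rho'p+\T^Ku$. Then $y\in X_K$ and $\|y\|_r\le1$. Also $\rho'u+(\T^K)^*(\T^Ku-y)=0$, so $u$ is the unconstrained Galerkin control for the target $y$ and the penalty $\rho'$. The case $\rho'=\rho$ proves (a).

\medskip\noindent\textbf{(\emph{b})} Here $\T^K=P_K\T$, and \eqref{a:vi} gives
\begin{equation}\label{a:split}
\|\T u_K-\T u_o\|\le\|(I-P_K)\T u_K\|+\|(I-P_K)y\|.
\end{equation}
The last term is at most $\lambda_K^{-r/2}$. It remains to estimate the first one.

Let $\theta=\T^Ku_K$ and $p=P_Ky-\theta$, so that $\|p\|\le C$. Define $v_i(t)=\rho^{-1}\langle e^{-tL}p,\beta_i\rangle$ for $\re t\ge0$. The optimality condition says that $u_K(t_F-t)=v(t)$ on $(0,t_F)$. Hence $\langle p,e^{-hL}\theta\rangle=\rho\int_0^{t_F}v(t+h)\cdot v(t)\,dt$ for $h\ge0$. For $0<h<t_F$, this gives
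\[
\frac2\rho\langle p,(I-e^{-hL})\theta\rangle=\int_0^{t_F}|v(t+h)-v(t)|^2dt+\int_0^h|v|^2-\int_{t_F}^{t_F+h}|v|^2 .
\]
On the other hand, $0\le I-e^{-hL}\le(hL)^r$, and therefore
\[
\langle P_Ky-\theta,(I-e^{-hL})\theta\rangle\le\tfrac14\langle P_Ky,(I-e^{-hL})P_Ky\rangle\le\tfrac14h^r .
\]
Consequently,
\begin{equation}\label{a:mor}
\rho\int_0^h|v|^2\le\tfrac12h^r+\rho\int_{t_F}^{t_F+h}|v|^2 .
\end{equation}

The function $v$ is holomorphic and bounded by $C/\rho$ in the right half-plane. On $[t_F/2,3t_F/2]$ it is thus within $1$ of its Taylor polynomial at $t_F$ of degree $N=\lceil C\log(1/\rho)\rceil$. This polynomial has $L_2(t_F/2,t_F)$-norm at most $C\rho^{-1/2}$. By the Nikolskii and Chebyshev inequalities, it is bounded by $CN\rho^{-1/2}$ on $[t_F/2,t_F+N^{-2}]$. It follows that
\[
\rho\int_0^{\min(h,t_F)}|v|^2\le CN^2h^r\qquad\text{for all }h>0.
\]
Indeed, this comes from \eqref{a:mor} when $h\le N^{-2}$, and from $\rho\|u_K\|^2\le C$ otherwise. Hence
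\[
|\hat u_K(\lambda)|^2\le\lambda^{-1}\int_0^{t_F}e^{-\lambda t}|v|^2dt\le CN^2\rho^{-1}\lambda^{-1-r}.
\]
By (A1), $\|(I-P_K)\T u_K\|^2\le CN^2\rho^{-1}\lambda_K^{-1-r-s}$. Together with \eqref{a:split}, this proves (b).\done

\pf{Corollary \ref{c:thr}} The eigenvalue $\lambda_K$ is comparable to $\rho^{-2q/d}$, and $\|\T u_o[y]-y\|\le\|y\|$. So everything follows from Theorem~\ref{t:spill}, except the convergence when $r=0$. In that case, the bound $|\hat u(\lambda)|\le\lambda^{-1/2}\|u\|$ and (A1) give $\|\T-\T^K\|\le C\lambda_K^{-\alpha}$, and Proposition~\ref{p:stab} applies.\done

\pf{Theorem \ref{t:nogo}} Let $\Lambda=\lambda_K$ and $\rho_0=\Lambda^{-(3+s+r)}$. For large $K$, the pair $(K,\rho_0)$ lies in the range of Theorem~\ref{t:spill}(a). Take $p$ and $u=(\T^K)^*p$ as in \eqref{a:p}, for the penalty $\rho_0$. Then $\|\T u\|\ge\Lambda^{1-o(1)}$, and $|u(t)|\le C\|p\|\le\rho_0^{-2}$ for all $t$.

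Suppose first that $\rho\le\rho_0$ and $\mu\ge\rho_0^{-2}$. As shown after \eqref{a:p}, $u$ is the unconstrained Galerkin control for the penalty $\rho$ and some target with $\|y\|_r\le1$. Being admissible, it is also the constrained one. Hence $\mathcal E_r\ge\Lambda^{1-o(1)}-C$.

Suppose next that $\rho>\rho_0$ or $\mu<\rho_0^{-2}$. Then $\|u_K[y]\|\le C\rho_0^{-2}$ whenever $\|y\|_r\le1$. By Theorem~\ref{t:sv}, $\sigma_J\le\rho_0^3$ for some $J\le C\log^2K$. By the min--max principle, there is a unit vector $y_0\in X_J$ with $\|\T^*y_0\|\le\sigma_J$. The target $y=\lambda_J^{-r/2}y_0$ satisfies $\|y\|_r\le1$, and
\[
\|\T u_K[y]-y\|\ge\langle y-\T u_K[y],y_0\rangle\ge\lambda_J^{-r/2}-C\rho_0\ge c(\log K)^{-2r/d}.\tag*{$\blacksquare$}
\]

\pf{Proposition \ref{p:box}} The eigenvalues are $\pi^2\sum_ik_i^2l_i^{-2}$. The corresponding coefficients of $\beta$ are a constant times
\[
\prod_i\frac1{k_i}\sin\frac{k_i\pi(x_i^++x_i^-)}{2l_i}\,\sin\frac{k_i\pi(x_i^+-x_i^-)}{2l_i}.
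\]
Liouville's inequality thus provides a positive integer $A$ with $\lambda_{k+1}-\lambda_k\ge ck^{-A}$ and $|\langle\beta,\phi_k\rangle|\ge ck^{-A}$.

Let $J$ be large, $N=J^{A+4}$ and $h=t_F/(2J)$. Let $\pi_1,\dots,\pi_J$ be the Lagrange basis polynomials for the nodes $\lambda_1,\dots,\lambda_J$, and let $T_N$ be the Chebyshev polynomial. Put
\[
G_k(z)=\pi_k(z)\Big(\frac{1-e^{-hz}}{hz}\Big)^J,\qquad \Theta(z)=T_N\big(e^{(\lambda_{J+1}-z)t_F/(2N)}\big).
\]
Then
\[
|G_k(z)|\le J^{CJ}(1+|z|)^{-1}e^{t_F\max(-\re z,0)/2},\qquad G_k(\lambda_k)\ge J^{-CJ}.
\]
So $G_k$ is the Laplace transform of a function on $(0,t_F/2)$ with norm at most $J^{CJ}$. The function $\Theta$ is the Laplace transform of a measure on $[0,t_F/2]$ with total variation at most $e^{CN}$. Moreover, $|\Theta|\le1$ on $[\lambda_{J+1},\infty)$, while for $k\le J$,
\[
\Theta(\lambda_k)\ge T_N(1+cJ^{-A}/N)\ge e^{cJ^2}.
\]
Hence a suitable multiple of $G_k\Theta$ is the transform of a control $v_k$ with $\|v_k\|\le e^{CN}$ and $\|\T v_k-\phi_k\|\le J^{CJ}e^{-cJ^2}$.

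If $\|y\|_r\le1$, the control $\sum_{k\le J}\langle y,\phi_k\rangle v_k$ has norm at most $e^{CN}$ and final-state error at most $CJ^{-r/d}$. Take $\rho=e^{-C'N}$ with $C'$ large. Optimality then gives $\|\T u_o-y\|\le CJ^{-r/d}$. By Propositions~\ref{p:stab} and~\ref{p:upper}, the same bound holds for $u_{Y_n}$ as soon as $n\ge C''N^2$. Choosing the largest such $J$ proves the claim, for any $\nu\in(0,\,r/(d(2A+8)))$.\done

\end{document}
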